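**WHEN DO LEAST ABSOLUTE DEVIATIONS FIND THE BEST DISCRIMINANT DIRECTION?**

Claude

*Autonomous unpublished manuscript*

**Abstract.** For two elliptically contoured classes with a common scatter matrix, criteria of least absolute deviations type, including the hinge loss, are known to find the direction of a best linear classifier. We prove a converse. Consider two equiprobable classes in dimension at least two, with densities, finite means, convex supports and uniformly bounded marginal densities. A given criterion finds a best direction for all locations and scales of the classes if and only if both laws are pseudo-isotropic with respect to one norm. With finite variances this means ellipticity; without them there are other solutions. Under further hypotheses, only locations and priors need be varied.

*Key words and phrases*: least absolute deviations, perceptron criterion, support vector machine, pseudo-isotropic distribution, data depth.

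**1. Introduction.** Let $J\in\{-1,1\}$ be a class label with prior probabilities $\pi_+,\pi_->0$, and let $Z\in\mathbb R^d$ be a vector of features. Given $J=\pm1$, we assume that

$$Z=\mu_\pm+\sigma_\pm W_\pm, \tag{1}$$

where $\sigma_\pm>0$ and $W_\pm$ are centred random vectors with fixed laws. Put $\mu=\mu_+-\mu_-$. For $\alpha\in(0,1]$ write $\beta=1-\alpha$ and

$$\varrho(x)=\tfrac12|x|+(\alpha-\tfrac12)x=x_+-\beta x,\qquad Q(s,t)=\mathbf E\varrho(1-J(s+t^TZ)). \tag{2}$$

The choice $\alpha=1/2$ gives least absolute deviations. The choice $\alpha=1$ gives the perceptron criterion, now better known as the hinge risk of the linear support vector machine. We judge a direction $t\ne0$ by its error probability at the best threshold:

$$R(t)=\inf_s\mathbf P(\operatorname{sign}(s+t^TZ)\ne J),\qquad R^*=\inf_{t\neq0}R(t).$$

Call $Q$ *direction-optimal* if $R(t_0)=R^*$ for every minimizer $(s_0,t_0)$ of $Q$ with $t_0\neq0$. The last proviso is needed because, with unequal priors, the minimizer can be a constant function (Rifkin, Pontil and Verri 1999).

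Niemiro (1995) ends his study of inference based on (2) with an observation that goes back to Bobrowski (1986) and Niemiro (1989). If the classes are elliptically contoured with a common matrix $\Sigma$, and possibly different radial laws, then $Q$ is direction-optimal. We ask *which other pairs of laws have this property*.

The later work known to us gives sufficient conditions or particular counterexamples. Koo, Lee, Kim and Park (2008) treat normal classes. Li, Artemiou and Li (2011) prove unbiasedness of hinge directions in dimension reduction under a linear conditional mean assumption. Ben-David, Loker, Srebro and Sridharan (2012) and Awasthi, Balcan, Haghtalab and Urner (2015) construct distributions on which hinge minimization fails. We know of no earlier necessary condition on the class laws.

A random vector $W$ is *pseudo-isotropic* with norm $N$ if there is a real random variable $\xi$ such that $t^TW=_dN(t)\xi$ for all $t$ (Eaton 1981, Misiewicz 1996). The answer to our question is the following condition.

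**PI.** $W_+$ and $W_-$ are pseudo-isotropic with the same norm $N$. The corresponding variables $\xi_+$ and $\xi_-$ may have different laws.

Under the regularity assumptions **W1** and **W2** of Section 2, condition **PI** implies direction-optimality (Theorem 1). Conversely, for any one $\alpha$ and equal priors, direction-optimality at all locations and scales implies **PI** (Theorem 2). No symmetry, no smoothness and no moments beyond the first are assumed. If the variances are finite, **PI** says that the classes are elliptically contoured with a common matrix, so this hypothesis cannot be relaxed. If they are infinite, stable laws give further solutions.

Theorem 3 gives three converses in which the scales stay fixed. For instance, take equiprobable classes which are translates of one symmetric log-concave law. The support vector machine finds a best direction at every translation only if this law is elliptically contoured. Section 3.3 shows that the quantifiers in these theorems cannot be reduced at will. Section 4 gives an application to depth functions.

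The proofs have two steps. An envelope argument shows that a certain error probability is the same in all directions. A one-dimensional uniqueness result (Lemma 3) then recovers each projection, up to scale, from such probabilities. For $\alpha=1$ that lemma concerns the probability equivalent level (PELVE) of Li and Wang (2023). Assa, Lin and Wang (2024) reduced the corresponding inverse problem to an advanced differential equation and showed that the PELVE curve of one tail does not determine the type of a law. We use an equation of the same kind to show that the curves of the two tails together do.

**2. Optimal directions.** The following assumptions are in force throughout.

**W1.** $d\ge2$, and $W_\pm$ have densities, convex supports and mean zero.

**W2.** The densities of $t^TW_\pm$, $|t|=1$, are bounded by a common constant.

Every centred log-concave density in dimension $d\ge 2$ satisfies both. Put $U=-\sigma_+W_+$ and $V=\sigma_-W_-$.

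Let $\xi$ be a centred real random variable with continuous distribution function, whose support is an interval. Write $S_\xi(x)=\mathbf P(\xi>x)$, and let $q_\xi$ be the continuous decreasing inverse of $S_\xi$ on $(0,1)$. Put

$$L_\xi(u)=\int_0^uq_\xi(w)\,dw,\qquad A_\xi(u)=\frac{L_\xi(u)}{u-\beta}\quad(\beta<u\le1).$$

For $\beta<u<1$ we have $L_\xi(u)>0$ and

$$A_\xi(u)\ge\frac{L_\xi(u)}u>q_\xi(u),\qquad A_\xi'(u)=-\frac{A_\xi(u)-q_\xi(u)}{u-\beta}<0,\qquad A_\xi(1)=0. \tag{3}$$

For $\xi=t^TU$, $t\neq0$, denote these functions by $S^U_t,q^U_t,L^U_t,A^U_t$. Let

$$m^U(t,u)=\mathbf E\,U\,\mathbf 1\{t^TU>q_t^U(u)\},\qquad m^U(t,0)=m^U(t,1)=0.$$

By dominated convergence, $m^U$ is continuous in $t$. Moreover,

$$t'^Tm^U(t,u)\le L^U_{t'}(u),\quad\text{with equality for }t'=t. \tag{4}$$

Indeed, for $0<u<1$ the difference of the two sides is the integral of $|t'^TU-q^U_{t'}(u)|$ over the symmetric difference of the two halfspaces involved. Since the support is convex, for such $u$ equality holds only if $t'$ is a positive multiple of $t$. The same notation and facts apply to $V$.

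The error in a given direction is $R(t)=r(t,t^T\mu)$, where

$$r(t,\tau)=\inf_{x+y=\tau}\,[\pi_+S_t^U(x)+\pi_-S^V_t(y)]. \tag{5}$$

This function is nonincreasing in $\tau$. By **W2** it is Lipschitz in $\tau$, with a constant $M$ common to all unit vectors $t$.

We begin by describing the minimizers. For $\alpha=1$ this is the population form of the reduced convex hull picture of Bennett and Bredensteiner (2000).

LEMMA 1. (a) *Let $g(z)=s+t^Tz$ with $t\ne0$. Put $u=\mathbf P(g(Z)<1\mid J=1)$ and $v=\mathbf P(g(Z)>-1\mid J=-1)$. Then $(s,t)$ minimizes $Q$ if and only if, for some $\delta$,*

$$\pi_+(u-\beta)=\pi_-(v-\beta)=\delta, \tag{6}$$

$$\delta\mu=\pi_+m^U(t,u)+\pi_-m^V(t,v). \tag{7}$$

*In that case $Q(s,t)=2\delta$.*

(b) *Let $t\ne0$, let $u,v\in(\beta,1)$ satisfy* (6), *and define $\mu$ by* (7). *Then $Q$ has a unique minimizer $(s_0,t_0)$, and $t_0$ is a positive multiple of $t$.*

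Proof. (a) The function $Q$ is convex. At $t\neq0$ it is differentiable, with gradient $-\mathbf E(\mathbf 1\{Jg(Z)<1\}-\beta)J(1,Z)$. The first component vanishes exactly when (6) holds. Up to sign, the remaining components are

$$\pi_+[(u-\beta)\mu_+-m^U(t,u)]-\pi_-[(v-\beta)\mu_-+m^V(t,v)],$$

which gives (7). Finally, $Q(s,t)=\mathbf E(\mathbf 1\{Jg(Z)<1\}-\beta)(1-Jg(Z))$, and this equals $2\delta$ when the gradient vanishes.

(b) Put $c_+=t^T\mu_+-q_t^U(u)$ and $c_-=t^T\mu_-+q^V_t(v)$. Since $t^T\mu=A_t^U(u)+A_t^V(v)$, (3) gives $c_+>c_-$. The function $g(z)=(2t^Tz-c_+-c_-)/(c_+-c_-)$ has the prescribed $u$ and $v$, so it is a minimizer by (a).

If $\tilde g$ is another minimizer, then almost surely $\varrho$ is affine between $1-Jg(Z)$ and $1-J\tilde g(Z)$. Thus $(1-g)(1-\tilde g)\ge0$ on the support of the class $J=1$. The hyperplane $\{g=1\}$ meets the interior of this support, so $\tilde g=1$ on that hyperplane. Similarly $\tilde g=-1$ on $\{g=-1\}$. Hence $\tilde g=g$. ■

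THEOREM 1. *Under* **W1**, **W2** *and* **PI**, *the criterion $Q$ is direction-optimal for all $\alpha\in(0,1]$ and all priors, locations and scales.*

Proof. Let $(s_0,t_0)$ be a minimizer with $t_0\ne0$, and take $u,v,\delta$ from Lemma 1(a). Since $\varrho\ge0$, we have $\delta\geq0$. If $\delta=0$, then $J(s_0+t_0^TZ)\ge1$ almost surely and $R(t_0)=0$. Otherwise (7), (4) and **PI** give

$$\delta\,t^T\mu\le\pi_+L_t^U(u)+\pi_-L_t^V(v)=cN(t),$$

where $c$ does not depend on $t$ and equality holds at $t_0$. So $t_0$ maximizes $t^T\mu/N(t)$. By (5) and **PI**, $R(t)$ is a nonincreasing function of this ratio. ■

For example, let $W_\pm$ have i.i.d. symmetric $p$-stable components, $1<p<2$. Then $N$ is the $\ell_p$ norm, and the laws are not elliptically contoured. The best direction has components proportional to $\operatorname{sign}(\mu^j)|\mu^j|^{1/(p-1)}$. The criterion finds it, although no formula of Fisher's type $\Sigma^{-1}\mu$ does so for all $\mu$.

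We now turn to the converse. Direction-optimality compares different directions at one value of $\mu$. The next lemma converts these inequalities into an identity.

LEMMA 2. *Fix $\alpha$, the priors and the scales, and suppose that $Q$ is direction-optimal for all $\mu$. If $u,v\in(\beta,1)$ satisfy* (6), *then*

$$\varphi(t)=\inf_{\zeta\in\mathbb R}\,[\pi_+S^U_t(A^U_t(u)+\zeta)+\pi_-S^V_t(A^V_t(v)-\zeta)] \tag{8}$$

*is the same for all unit vectors $t$.*

Proof. Let $\mu(t)$ be given by (7) and put $h(t)=t^T\mu(t)=A^U_t(u)+A^V_t(v)$. Then $\varphi(t)=r(t,h(t))$. For unit vectors $t,t'$, (4) gives $t'^T\mu(t)\le h(t')$ and $t^T\mu(t')\le h(t)$. Therefore

$$0\le h(t')-t'^T\mu(t)\le(t'-t)^T(\mu(t')-\mu(t)).$$

By Lemma 1(b) and the hypothesis, $t$ is a best direction when $\mu=\mu(t)$. Hence

$$\varphi(t)\le r(t',t'^T\mu(t))\le\varphi(t')+M|t'-t|\,|\mu(t')-\mu(t)|.$$

The roles of $t$ and $t'$ can be exchanged, and $\mu(\cdot)$ is continuous. So $\varphi$ has derivative zero at every point of the sphere, which is connected. ■

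We shall try to extract from (8) a statement about each class alone:

**I.** For every $u\in(\beta,1)$, neither $S^U_t(A^U_t(u))$ nor $S^V_t(A^V_t(u))$ depends on $t$.

The following lemma shows that **I** determines all projections up to scale.

LEMMA 3. *Let $\xi$ and $\eta$ be centred real random variables with continuous distribution functions, whose supports are intervals. Let $0\le\beta<1$. Suppose that, for all $u\in(\beta,1)$,*

$$S_\xi(A_\xi(u))=S_\eta(A_\eta(u)),\qquad S_{-\xi}(A_{-\xi}(u))=S_{-\eta}(A_{-\eta}(u)).$$

*Then $\eta=_d\lambda\xi$ for some $\lambda>0$.*

Proof. Let $(a,b)$ be the interior of the support of $\xi$, where $-\infty\le a<0<b\le\infty$. The map $T=q_\eta\circ S_\xi$ is continuous and strictly increasing on $(a,b)$, and $\eta=_dT(\xi)$. Passing to $-\xi,-\eta$ replaces $T(x)$ by $-T(-x)$. So every assertion about $(0,b)$ below has a counterpart on $(a,0)$.

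As $u\downarrow\beta$, $A_\xi(u)$ tends to $b$ if $\beta=0$ and to $\infty$ if $\beta>0$. By (3), each $x\in(0,b)$ equals $A_\xi(u)$ for exactly one $u$. Put $c(x)=q_\xi(u)$. The function $c$ is continuous and increasing, $a<c(x)<x$, and $c(0+)=a$.

The first hypothesis says that $T(A_\xi(u))=A_\eta(u)$ whenever $A_\xi(u)<b$. Letting $u\to1$ gives $T(0)=0$. By (3), $T$ is continuously differentiable on $(0,b)$, and

$$T'(x)=\frac{A_\eta'(u)}{A'_\xi(u)}=\frac{T(x)-T(c(x))}{x-c(x)}. \tag{9}$$

Let $\lambda\ge0$ be the infimum of $T'$ over $(a,0)\cup(0,b)$, and put $k(x)=T(x)-\lambda x$. Then $k$ is nondecreasing, $k(0)=0$, $\inf k'=0$, and $k$ also satisfies

$$k'(x)=\frac{k(x)-k(c(x))}{x-c(x)},\qquad 0<x<b. \tag{10}$$

Suppose that $k$ is not identically zero. We show in four steps that $\inf k'>0$.

*Step 1: $k>0$ on $(0,b)$.* For $x=A_\xi(u)$ we have

$$k(x)=A_\eta(u)-\lambda A_\xi(u)=\frac1{u-\beta}\int_0^uk(q_\xi(w))\,dw.$$

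The integral is a concave function of $u\in[0,1]$. It vanishes at $0$ and at $1$, but not identically. Hence it is positive in between.

*Step 2: $k'>0$ on $(0,b)$.* If $k'(x)=0$, then $k$ is constant on $[c(x),x]$ by (10). Let $x'$ be the smallest point with $k(x')=k(x)$. By Step 1, $x'>0$. The right derivative at $x'$ vanishes, so $k'(x')=0$. Then $k$ is constant on $[c(x'),x']$, contrary to the choice of $x'$. Together with its counterpart, this step shows that $k$ is strictly increasing on $(a,b)$.

*Step 3: $k'$ is bounded away from zero on $[x_1,b)$, for each $x_1\in(0,b)$.* The quotient $(k(x_1)-k(y))/(x_1-y)$, extended by $k'(x_1)$ at $y=x_1$, is continuous and positive for $y\in[c(x_1),x_1]$. Choose $\varepsilon>0$ smaller than its minimum. Suppose there is a first point $x>x_1$ with $k'(x)=\varepsilon$. All chords of $k$ within $[x_1,x]$ have slope greater than $\varepsilon$. So does the chord over $[c(x),x_1]$ if $c(x)<x_1$, because $c(x)\ge c(x_1)$. Now (10) gives $k'(x)>\varepsilon$, a contradiction.

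*Step 4: $\liminf_{x\downarrow0}k'(x)>0$.* For small $x>0$ we have $c(x)<0$, and (10) yields

$$k'(x)\ge\frac{|k(c(x))|}{x+|c(x)|}.$$

If $a$ is finite, the lower limit of the right side is at least $|k(a/2)|/|a|>0$. If $a=-\infty$, it is positive because $\liminf_{y\to-\infty}k(y)/y>0$, by the counterpart of Step 3.

Steps 3 and 4 and their counterparts contradict $\inf k'=0$. Thus $T(x)=\lambda x$, and $\lambda>0$ since $T$ is strictly increasing. ■

Suppose **I** holds. Lemma 3, applied to pairs of projections, gives $t^TU=_dN_+(t)\xi$ with a fixed $\xi$ and $N_+(t)>0$. Taking absolute moments shows that $N_+(t)=\mathbf E|t^TU|/\mathbf E|\xi|$ is a norm. Comparing $t$ with $-t$ shows that $\xi$ is symmetric. So $U$ is pseudo-isotropic, and likewise $V$. It remains to compare the two norms.

LEMMA 4. *Let each of $U$ and $V$ be pseudo-isotropic. If, for some $\alpha$ and equal priors, $Q$ is direction-optimal for all $\mu$, then* **PI** *holds.*

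Proof. Write $t^TU=_dN_+(t)\xi$ and $t^TV=_dN_-(t)\eta$. Choose $u$ near $1$ so that $x_0=A_\xi(u)$ and $y_0=A_\eta(u)$ are interior points of the respective supports, the derivatives $S'_\xi(x_0)$ and $S'_\eta(y_0)$ exist, and $S_\eta'(y_0)<0$. This is possible because both laws are absolutely continuous with interval supports, and $A_\xi,A_\eta$ are $C^1$ diffeomorphisms by (3).

With $v=u$, formula (8) reads $2\varphi(t)=\Psi(N_+(t)/N_-(t))$, where

$$\Psi(\theta)=\inf_\zeta\,[S_\xi(x_0+\zeta)+S_\eta(y_0-\theta\zeta)].$$

If $N_+/N_-$ is not constant, Lemma 2 makes $\Psi$ constant on an open interval $\Theta$. Fix $\theta\in\Theta$. By symmetry of $\xi$ and $\eta$, the bracket is less than $1$ at $\zeta=0$. It tends to $1$ as $\zeta\to\pm\infty$. So the infimum is attained at some $\zeta$, and there both terms are less than $1$.

If $\zeta>0$, then $y_0-\theta\zeta$ is interior to the support of $\eta$. A small decrease of $\theta$, with $\zeta$ fixed, strictly lowers the bracket. If $\zeta<0$, then $x_0+\zeta$ is interior to the support of $\xi$. A small increase of $\theta$, with $\theta\zeta$ fixed, strictly lowers the bracket. Both cases contradict the constancy of $\Psi$.

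Hence the minimum is at $\zeta=0$, and $S'_\xi(x_0)=\theta S'_\eta(y_0)$ for every $\theta\in\Theta$. This is impossible. So the norms are proportional, and the constant can be absorbed into $\eta$. ■

**3. Necessity of pseudo-isotropy.** The two classes enter (8) together. The way to separate them depends on which parameters of (1) are allowed to vary.

**3.1.** *Location-scale model.* Here one class can be shrunk to a point.

THEOREM 2. *Assume* **W1** *and* **W2**. *Fix $\alpha\in(0,1]$ and $\pi_+=\pi_-=1/2$. Then $Q$ is direction-optimal for all $\mu_\pm$ and $\sigma_\pm$ if and only if* **PI** *holds.*

Proof. Sufficiency is Theorem 1. For necessity, let $U=-W_+$ and $V=W_-$. Lemma 2, with scales $1$ and $\sigma$ and with $v=u$, shows that

$$F_\sigma(t)=\inf_\zeta\,[S_t^U(A^U_t(u)+\zeta)+S^V_t(A^V_t(u)-\zeta/\sigma)]$$

does not depend on the unit vector $t$. Taking $\zeta=-\sqrt\sigma$ gives $\limsup_{\sigma\to0}F_\sigma(t)\le S^U_t(A_t^U(u))$. Separating the cases $\zeta\le\sqrt\sigma$ and $\zeta>\sqrt\sigma$ gives

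$$F_\sigma(t)\ge\min\{S^U_t(A_t^U(u)+\sqrt\sigma),\ S^V_t(A^V_t(u)-1/\sqrt\sigma)\},$$

where the last entry tends to $1$. Thus

$$F_\sigma(t)\to S_t^U(A^U_t(u))\qquad(\sigma\to0), \tag{11}$$

and the limit does not depend on $t$. The same argument applies to $V$, so **I** holds. Lemmas 3 and 4 give **PI**. ■

COROLLARY. *In the setting of Theorem* 2, *suppose that one class has finite second moments. Then $Q$ is direction-optimal for all $\mu_\pm$ and $\sigma_\pm$ if and only if both classes are elliptically contoured with a common matrix $\Sigma$.*

Proof. Under **PI**, comparison of variances shows that $N(t)^2=t^T\Sigma t$ for a positive definite $\Sigma$. The characteristic functions of both $W_+$ and $W_-$ then depend only on $t^T\Sigma t$. Conversely, such laws satisfy **PI**. ■

The proof of necessity uses only the problems constructed in Lemma 1(b). So if **PI** fails, there is a problem with a *unique* minimizer for which $R(t_0)>R^*$. The sample minimizers $(s_n,t_n)$ converge to it almost surely (Niemiro 1992), and $R$ is continuous away from zero. Hence $R(t_n)\to R(t_0)>R^*$, and no method of choosing the threshold makes the procedure consistent.

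The same limit shows that, for no pair of laws satisfying **W1** and **W2**, the intercept $s_0$ is optimal throughout the model. Take $u$ such that $A=A^U_t(u)$ is interior to the support of $t^TU$, and put $q=q^U_t(u)$. As $\sigma\to0$, the rule $\operatorname{sign}g$ from the proof of Lemma 1(b) misclassifies a fraction of the class $J=1$ that tends to $S^U_t((A+q)/2)$. This exceeds $S^U_t(A)$, which by (11) is the limit of $2R(t)$.

**3.2.** *Location model.* Now let $\sigma_+=\sigma_-=1$.

THEOREM 3. *Assume* **W1** *and* **W2**. *Each of the following implies* **PI**.

(a) *$W_+$ and $W_-$ have the same symmetric law, all projections of which are unimodal. For some $\alpha\in(0,1]$ and equal priors, $Q$ is direction-optimal for all $\mu$.*

(b) *$\mathbf Ee^{c|W_\pm|}<\infty$ for every $c>0$. For $\alpha=1$, $Q$ is direction-optimal for all priors and all $\mu$.*

(c) *$Q$ is direction-optimal for all $\alpha\in(0,1]$, all priors and all $\mu$.*

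Proof. In each case Lemma 4 is available. So it suffices to prove **I**, or to show directly that each of $U,V$ is pseudo-isotropic.

(a) Put $S=S^U_t=S^V_t$ and $A=A^U_t(u)=A^V_t(u)>0$. The density $f$ of $t^TU$ satisfies $f(A-w)\ge f(A+w)$ for $w\geq0$. Hence $S(A+\zeta)+S(A-\zeta)\ge2S(A)$ for all $\zeta$. Thus $\varphi(t)=S(A)$ in (8), and Lemma 2 gives **I**.

(b) Here $\beta=0$, and any $u,v\in(0,1)$ satisfy (6) for suitable priors. Dividing (8) by $\delta$, we find that

$$\Phi_t(u,v)=\inf_\zeta\left[\frac{S_t^U(A^U_t(u)+\zeta)}u+\frac{S^V_t(A^V_t(v)-\zeta)}v\right]$$

does not depend on the unit vector $t$. Let $\varepsilon=\varepsilon_t(v)=A^V_t(v)-q^V_t(v)$ be the mean excess of $t^TV$ over $q_t^V(v)$. We claim that

$$\frac{S^U_t(A_t^U(u)+\varepsilon)}u\le\Phi_t(u,v)\le\frac{S^U_t(A^U_t(u)-\sqrt\varepsilon)}u+\sqrt\varepsilon. \tag{12}$$

For the upper bound, take $\zeta=-\sqrt\varepsilon$ and apply Markov's inequality to the excess. For the lower bound, note that the left side is at most $1$. The second term in the bracket is at least $1$ if $\zeta\ge\varepsilon$, and the first term is at least the left side if $\zeta\le\varepsilon$.

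By (3), $A^V_t(v)=\int_v^1\varepsilon_t(w)\,dw/w$. By Jensen's inequality, $\exp(cA^V_t(v))\le v^{-1}\mathbf E\exp(c\,t^TV)$ for every $c>0$. Therefore $A^V_t(v)=o(\log(1/v))$ as $v\to0$. It follows that, for any two unit vectors $t,t'$,

$$\liminf_{v\to0}\,(\varepsilon_t(v)+\varepsilon_{t'}(v))=0.$$

Along a sequence realizing this lower limit, (12) yields $S_t^U(A_t^U(u))=S_{t'}^U(A_{t'}^U(u))$. Exchanging the classes completes the proof of **I**.

(c) We need three properties of (5). First, $r(t,\tau)\to0$ as $\tau\to\infty$. Second, if $r(t,\tau)<\min(\pi_+,\pi_-)$, then the infimum is attained, and both tail probabilities at the minimizer are less than $1$. If also $r(t,\tau)>0$, one of them is positive, and increasing its argument lowers it strictly. This gives the third property:

$$0<r(t,\tau)<\min(\pi_+,\pi_-)\ \text{ and }\ \tau'>\tau\quad\text{imply}\quad r(t,\tau')<r(t,\tau). \tag{13}$$

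For $0<\beta<1$ and small $\delta>0$ put

$$h_{\beta,\delta}(t)=\delta^{-1}[\pi_+L^U_t(\beta+\delta/\pi_+)+\pi_-L^V_t(\beta+\delta/\pi_-)].$$

By Lemma 2, $r(t,h_{\beta,\delta}(t))$ does not depend on the unit vector $t$. The function $h_{\beta,\delta}(t)$ is continuous in $\delta$, and

$$\delta h_{\beta,\delta}(t)\to H_\beta(t)=\pi_+L^U_t(\beta)+\pi_-L^V_t(\beta)>0\qquad(\delta\to0).$$

Suppose first that $r(t,\tau)=0$ for some priors, some unit $t$ and some $\tau$. For small $\delta$ we get $r(t',h_{1/2,\delta}(t'))=0$ at $t'=t$, and hence at every unit $t'$. The infima are attained, so all projections of $U$ and $V$ are bounded above. Both supports are then bounded, and (b) applies.

Otherwise $r$ is always positive. Fix the priors, unit vectors $t_1,t_2$, and $\beta,\beta'\in(0,1)$. For large $n$ choose $\delta_n,\delta'_n\to0$ with $h_{\beta,\delta_n}(t_1)=h_{\beta',\delta_n'}(t_1)=n$. Then

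$$r(t_2,h_{\beta,\delta_n}(t_2))=r(t_1,n)=r(t_2,h_{\beta',\delta'_n}(t_2)).$$

By (13), $h_{\beta,\delta_n}(t_2)=h_{\beta',\delta_n'}(t_2)$ for large $n$. Dividing by $n$ and passing to the limit, we obtain

$$H_\beta(t_2)/H_\beta(t_1)=H_{\beta'}(t_2)/H_{\beta'}(t_1).$$

Now let $\pi_+\to1$. We see that $L^U_{t_2}(\beta)/L^U_{t_1}(\beta)$ does not depend on $\beta$. Differentiation shows that $q^U_{t_2}$ is a positive multiple of $q^U_{t_1}$. So $U$ is pseudo-isotropic. Letting $\pi_-\to1$ gives the same for $V$. ■

By Theorem 1, each part is an equivalence within its class of laws. Part (a) covers all symmetric log-concave laws. These have finite variances, which proves the claim made about them in the Introduction.

**3.3.** *Limits of the converse.* The equal priors in Theorem 2 cannot be replaced by arbitrary fixed priors. Nor can Theorem 3(c) be restricted to an arbitrary single $\alpha$.

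PROPOSITION. *In each of the following cases there are laws with finite variances which satisfy* **W1** *and* **W2**, *violate* **PI**, *and make $Q$ direction-optimal:*

(i) *for $\alpha=1$ and $\pi_+=1/4$, at all locations and scales;*

(ii) *for a given $\alpha<1/2$ and $\sigma_\pm=1$, at all locations and priors.*

Proof. Start from a spherical $W_+$ and a spherical normal $W_-$. Add to the density of $W_-$ a small, smooth, even function which has integral zero, is not rotation invariant, and is supported in the ball of radius $\gamma$ about $0$. The perturbed pair violates **PI**, since a common norm would be Euclidean and would make $W_-$ spherical. For $|t|=1$, the perturbation does not change $S_t^V(y)$ when $|y|\ge\gamma\sigma_-$. We arrange two properties.

(A) In both models the infimum in (5), for $|t|=1$, can be restricted to $|y|>\gamma\sigma_-$.

(B) For every nonconstant minimizer $g$ in the perturbed model, the hyperplane $\{g=-1\}$ misses the ball of radius $\gamma\sigma_-$ about $\mu_-$.

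By (B), the two criteria have the same gradient at $g$. So $g$ is also a minimizer in the spherical model, where its direction is best by Theorem 1. By (A), the two models have the same function $R$. It remains to secure (A) and (B).

(i) Start from standard normal laws and take $\gamma=0.4$. For $y\le\gamma\sigma_-$ we have $S^V_t(y)>0.34$. Hence $\pi_-S^V_t(y)>0.255$, whereas $r\le\pi_+=0.25$. This gives (A). By (6), $v=u/3\le1/3$, which gives (B).

(ii) Let $W_+$ be spherical Student with three degrees of freedom. Its unit projections have a density $f^U$ with $f^U\le KS^U$ for some constant $K$. Choose, in this order, the variance of $W_-$, the radius $\gamma$ and the size of the perturbation so small that, in both models, the density $f^V_t$ of $t^TV$ exceeds $K$ on $[-\gamma,\gamma]$ and $S^V_t(-\gamma)<\beta$. The last requirement can be met because $\beta>1/2$.

If $r=\min(\pi_+,\pi_-)$, the infimum in (5) is approached as $y\to\infty$ or $y\to-\infty$. Otherwise it is attained at a point where

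$$\pi_-f_t^V(y)=\pi_+f^U(x)\le K\pi_+S^U(x)<K\pi_-,$$

so $|y|>\gamma$. This gives (A). Since $\delta\ge0$ in (6), we have $v\ge\beta$, which gives (B). ■

Two questions about the location model remain open. We do not know whether the tail condition in Theorem 3(b) can be dropped, or whether a single $\alpha\in[1/2,1)$ suffices in Theorem 3(c).

**4. Depth contours.** Lemma 3 also settles a question about a single law. Let $W$ satisfy **W1**, take $\beta=0$, and use the notation of Section 2 for $W$, without superscripts. The halfspace depth of a point $x$ is

$$D(x)=\min_{|t|=1}\mathbf P(t^TW\ge t^Tx).$$

For $0<u<1$, the zonoid region $C_u$ of Koshevoy and Mosler (1997) is the convex body with support function $t\mapsto A_t(u)$.

THEOREM 4. *Under* **W1**, *the halfspace depth is constant on the boundary of every $C_u$, $0<u<1$, if and only if $W$ is pseudo-isotropic.*

Proof. Let $t^TW=_dN(t)\xi$, and let $N^*$ be the dual norm. Then $D(x)=S_\xi(N^*(x))$ and $C_u=\{x:N^*(x)\le A_\xi(u)\}$, which proves sufficiency.

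Conversely, suppose $D=p(u)$ on the boundary of $C_u$. By (4), the point $x_t=m(t,u)/u$ lies on this boundary. Hence $S_t(A_t(u))\ge p(u)$ for all unit $t$. Let $t'$ attain the minimum defining $D(x_t)$. Then

$$S_{t'}(t'^Tx_t)=p(u)\le S_{t'}(A_{t'}(u)),$$

while $t'^Tx_t\le A_{t'}(u)$ by (4). The point $A_{t'}(u)$ is interior to the support of $t'^TW$, where $S_{t'}$ is strictly decreasing. So equality holds in (4), and $t'=t$. Thus $S_t(A_t(u))=p(u)$ for all $t$, and Lemma 3 applies. ■

For the uniform law on a convex body, the upper level sets of $D$ are the convex floating bodies (Nagy, Schütt and Werner 2019). The sets $C_u$ are the Ulam floating bodies of Huang, Slomka and Werner (2019), who enclose each of them between two convex floating bodies. Since a uniform law has finite variance, Theorem 4 shows that, for $d\ge2$, all Ulam floating bodies of a convex body are among its convex floating bodies if and only if the body is an ellipsoid.
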